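# An Elementary Proof of the Localized Jacobian Bound for Pushforward Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model that transforms Gaussian noise must stretch that noise sharply if it is to leave little mass between two separated modes. Tam, Liu, Engelhardt and Bai quantified this effect with a localized Jacobian bound, which they derived from the Gaussian isoperimetric inequality and the coarea formula. We prove the same bound, with the same hypotheses and sharp constant, using neither result. The proof consists of one second-derivative test and one application of Jensen's inequality. Since the bound contains Gaussian isoperimetry, the argument also proves that inequality. It needs neither the Hessian computation nor the sharp reverse inequality used in the standard semigroup proofs.

## 1. Introduction

Many deep generative models produce a sample by applying a learned map $T$ to a standard Gaussian vector. Targets with well-separated modes are difficult for these models, because a continuous map has to cross the gap between the modes while sending little probability there. This is known to force a large Lipschitz constant [2, 3].

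Tam, Liu, Engelhardt and Bai [1, Theorem 5.1] showed where the large derivatives occur. Suppose that a valley $U$ of width $\Delta$ separates two regions, each receiving probability at least $b$. Then every locally Lipschitz generator satisfies

$$
\int_{T^{-1}(U)}\|J_T\|_{\mathrm{op}}\,d\gamma\ \ge\ \Delta\, I(b),
$$

where $\gamma$ is the standard Gaussian measure and $I$ is the Gaussian isoperimetric function. The full statement is Theorem 5.1 below. We regard it as the main theorem of [1]. Of the other three theorems there, two are quoted from the literature, and one follows directly from the classical Poincaré inequality (see Remark 4.4).

The proof in [1] is brief because it quotes the Gaussian isoperimetric inequality. That inequality carries the difficulty, and it can be recovered from the theorem by taking $T$ to be the identity. We therefore ask how little is needed for a *complete* proof.

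Our answer rests on one observation. The shortest earlier argument that we know runs the heat equation, and it first proves a sharp gradient estimate at every point of space-time. In a maximum principle, however, the estimate is needed only at points where the desired conclusion fails. At those points, *the failure itself implies the estimate*, so no separate proof of it is required.

This note makes two contributions.

1. We prove Bobkov's functional inequality from the identity $I''=-1/I$ and the triangle inequality, by a single second-derivative test.
2. We deduce the localized Jacobian bound at full strength by a finite sum. No surface measure or coarea formula appears. Beyond calculus and basic integration theory, we use only the almost-everywhere differentiability of Lipschitz maps, which is already needed to state the theorem.

Section 2 compares the argument with earlier ones, and Section 3 fixes notation. Section 4 presents the functional inequality, and Section 5 presents the Jacobian bound. Complete proofs follow in the Supplement.

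## 2. Related Work

Tanielian et al. [3] and Salmona et al. [2] applied Gaussian isoperimetry to globally Lipschitz generators. Tam et al. [1] reached locally Lipschitz generators by combining it with the coarea formula for the function $z\mapsto\operatorname{dist}(T(z),A)$. We keep their choice of function. In place of the coarea formula we cut the function into thin layers, a standard truncation device [19].

Gaussian isoperimetry is due to Sudakov and Tsirelson [4] and Borell [5], who deduced it from isoperimetry on spheres. Ehrhard [6] proved it by symmetrization. Bobkov [7] showed that it is equivalent to the functional inequality in Lemma 4.2. He later proved a stronger form by a two-point inequality, tensorization and the central limit theorem [8]. The stronger form also has proofs by semigroups [9, 10, 11] and by Itô calculus [12, 13]. These differentiate an expression of the type $(I(u)^2+c\|\nabla u\|_2^2)^{1/2}$ along a flow, and must then determine the sign of a quadratic form involving the Hessian of $u$ or its martingale counterpart.

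The closest earlier work is a second argument of Bakry and Ledoux [9], adapted in [14, Section 6.3]. For a solution $u$ of the heat equation with values in $(0,1)$, it first establishes the reverse isoperimetric inequality

$$
\sqrt s\,\|\nabla u(x,s)\|_2\le I(u(x,s)). \tag{2.1}
$$

This is a sharp extremal property of half-spaces in its own right. It is proved by a separate semigroup interpolation or by a Neyman–Pearson comparison. Inserting (2.1) into the evolution equation of $I(u)$ then gives Lemma 4.2. The recent preprint [15] carries out this last step by a comparison principle, using the analogue of our auxiliary function (4.2), and it also invokes (2.1).

Thus Lemma 4.2, the heat flow and the auxiliary function are all known. What we add, and have not seen elsewhere, is that the first of these two stages can be deleted with nothing put in its place.

Maximum principles have other precedents in this subject. Borell [16] used a parabolic one to prove Ehrhard's inequality. Milman and Neeman [17] combined translations of a perimeter minimizer with a maximum principle for the isoperimetric profile. Our argument shares their idea of extracting information at an extremal point. Here that point is the maximizer of a smooth function of $d+1$ real variables, so no existence or regularity theory for minimal surfaces is involved.

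## 3. Preliminaries

### 3.1. Setup and Definitions

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $Z\sim\gamma$. The law of $T(Z)$ is denoted by $T_\#\gamma$. We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_{\mathrm{op}}$ for the operator norm, and $(a)_+=\max\{a,0\}$. Rademacher's theorem [18, Section 3.1] states that a locally Lipschitz map between Euclidean spaces is differentiable Lebesgue-almost everywhere. Gradients $\nabla g$ and Jacobians $J_T$ are understood in this sense.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Set $I=\varphi\circ\Phi^{-1}$ on $(0,1)$, and $I(0)=I(1)=0$. Since $\varphi'(x)=-x\varphi(x)$, we have $I'=-\Phi^{-1}$, and hence

$$
I''=-1/I\qquad\text{on }(0,1). \tag{3.1}
$$

The function $I$ is continuous and concave on $[0,1]$, with $I(1-p)=I(p)$ and $0\le I\le1$.

### 3.2. Gaussian Smoothing

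For bounded measurable $h:\mathbb R^d\to\mathbb R$ and $s\ge0$, define

$$
Q_sh(x)=\mathbb E\,h(x+\sqrt s\,Z),\qquad
\mathcal L=\partial_s-\tfrac12\sum_{i=1}^d\partial_{x_i}^2 .
$$

We use three elementary facts, verified in Section S1.

- **(Q1)** $Q_sh(x)$ is smooth for $s>0$, where it satisfies $\mathcal LQ_sh=0$. If $h$ is continuous, it is jointly continuous up to $s=0$.
- **(Q2)** If $h$ has compact support, then $Q_sh(x)\to0$ as $\|x\|_2\to\infty$, uniformly in $s\in[0,1]$.
- **(Q3)** If $h$ is Lipschitz, then $\|\nabla Q_sh\|_2\le Q_s\|\nabla h\|_2$ for $s>0$.

## 4. Gradient Bounds via the Maximum Principle

We begin with the classical second-derivative test for the heat operator. Its important feature is that the differential inequality is assumed only where the function is positive.

**Lemma 4.1 (Maximum principle).** *Let $H$ be continuous on $\mathbb R^d\times[0,1]$ and $C^2$ on $\mathbb R^d\times(0,1]$. Suppose that*

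1. *$H(\cdot,0)\le0$ and $\limsup_{\|x\|_2\to\infty}\sup_{0\le s\le1}H(x,s)\le0$;*
2. *$\mathcal LH\le0$ at every point where $H>0$.*

*Then $H\le0$ everywhere.*

One application of this test yields the following gradient bound.

**Lemma 4.2 (Bobkov's inequality [7]).** *Every locally Lipschitz $g:\mathbb R^d\to[0,1]$ satisfies*

$$
I(\mathbb E_\gamma g)\le\mathbb E_\gamma I(g)+\mathbb E_\gamma\|\nabla g\|_2. \tag{4.1}
$$

To see the mechanism, put $u=Q_sg$ and $w=Q_s\|\nabla g\|_2$, and consider

$$
H=I(u)-Q_s\big(I(g)\big)-\sqrt s\,w. \tag{4.2}
$$

Inequality (4.1) says that $H(0,1)\le0$. Wherever $H>0$, we have $I(u)>\sqrt s\,w\ge\sqrt s\,\|\nabla u\|_2$. This is (2.1), and it is exactly what makes $\mathcal LH\le0$ there.

The next two remarks are not used for the Jacobian bound. They are proved in Section S4.

**Remark 4.3 (The stronger inequality).** The saving does not come from choosing the weaker of Bobkov's two inequalities. The same argument, still with no Hessian computation, gives the inequality of [8]:

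$$
I(\mathbb E_\gamma g)\le\mathbb E_\gamma\sqrt{I(g)^2+\|\nabla g\|_2^2}.
$$

**Remark 4.4 (Heavy-tailed targets).** Lemma 4.1 also gives the Gaussian Poincaré inequality, and with it the covariance bounds of [1, Theorem 4.2]. This is the usual heat-flow proof, and we claim no simplification there.

## 5. Gradient Bounds for Multimodal Targets

### 5.1. The Localized Jacobian Bound

Given a nonempty closed set $A\subseteq\mathbb R^m$ and a width $\Delta>0$, write

$$
A^t=\{y:\operatorname{dist}(y,A)\le t\},\qquad
U=\{y:0<\operatorname{dist}(y,A)<\Delta\}.
$$

One may think of $A$ as a mode and of $U$ as the valley around it.

**Theorem 5.1 (Localized Jacobian bound [1]).** *Suppose that $T:\mathbb R^d\to\mathbb R^m$ is locally Lipschitz. Put $P=T_\#\gamma$ and $b=\min\{P(A),1-P(A^\Delta)\}$. Then*

$$
\int_{T^{-1}(U)}\|J_T\|_{\mathrm{op}}\,d\gamma
\ \ge\ \int_0^\Delta I\big(P(A^t)\big)\,dt
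\ \ge\ \Delta\,I(b), \tag{5.1}
$$

*where the left-hand side is allowed to be infinite.*

The proof divides the valley into layers of width $\delta$ and applies Lemma 4.2 to a ramp across each layer. The term $I(g)$ in (4.1) vanishes outside the layer. Since the layers are disjoint, these terms contribute at most $\delta$ in total.

### 5.2. Sharpness and Gaussian Isoperimetry

**Example 5.2 (The identity map).** Take $T(z)=z$. Then (5.1) gives

$$
\gamma(A^\Delta)-\gamma(A)\ \ge\ \gamma(U)\ \ge\ \int_0^\Delta I\big(\gamma(A^t)\big)\,dt .
$$

For $A=\{y:y_1\le a\}$, all three quantities equal $\Phi(a+\Delta)-\Phi(a)$, so the constant is sharp. For a general closed set $A$, we have $\gamma(A^t)\to\gamma(A)$ as $t\downarrow0$, and therefore

$$
\liminf_{\Delta\downarrow0}\frac{\gamma(A^\Delta)-\gamma(A)}{\Delta}\ge I(\gamma(A)).
$$

This is the Gaussian isoperimetric inequality. Every self-contained proof of Theorem 5.1 is thus a proof of that inequality, which is why Section 2 compares our argument with those proofs.

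## Declaration of AI Use

This note, including its proofs, was produced by an AI system.

---

# Supplement

## S1. Technical Preliminaries

For $s>0$, the function $Q_sh$ is the convolution of $h$ with $(2\pi s)^{-d/2}e^{-\|x\|_2^2/(2s)}$, and $\mathcal L$ annihilates this kernel. Differentiation under the integral gives the first part of (Q1), and dominated convergence gives the second.

If $h$ vanishes outside the centered ball of radius $R$, then $|Q_sh(x)|\le\sup|h|\cdot\mathbb P(\|Z\|_2\ge\|x\|_2-R)$ for $s\le1$. This proves (Q2).

If $h$ is Lipschitz, its difference quotients are bounded and converge almost everywhere. Hence $\nabla Q_sh=Q_s\nabla h$ for $s>0$, and (Q3) is the triangle inequality.

## S2. Proofs for Section 4

**Proof of Lemma 4.1.** Suppose that $H$ is positive somewhere. Then so is $H-\varepsilon s$ for some $\varepsilon>0$. By continuity and the first assumption, $H-\varepsilon s$ attains a positive maximum at a point with $s>0$. At that point $H>0$, each $\partial_{x_i}^2H\le0$, and $\partial_sH\ge\varepsilon$, with equality unless $s=1$. Thus $\mathcal LH\ge\varepsilon$ there, contradicting the second assumption. $\square$

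**Proof of Lemma 4.2.** Assume first that $g$ has compact support, so that it is Lipschitz. The case $g\equiv0$ is trivial. Otherwise $u=Q_sg$ lies in $(0,1)$ for $s>0$, because the heat kernel is positive. Let $w=Q_s\|\nabla g\|_2$ and

$$
H=I(u)-Q_s\big(I(g)\big)-\sqrt s\,w .
$$

By (Q1) and the boundedness of $w$, the function $H$ is smooth for $s>0$ and continuous up to $s=0$, where it vanishes. Moreover $H\le I(u)$, which tends to zero uniformly as $\|x\|_2\to\infty$ by (Q2). So the first assumption of Lemma 4.1 holds.

The chain rule, (Q1) and (3.1) give

$$
\mathcal L\big(I(u)\big)=-\tfrac12I''(u)\|\nabla u\|_2^2=\frac{\|\nabla u\|_2^2}{2I(u)} .
$$

Since $\|\nabla u\|_2\le w$ by (Q3), it follows that

$$
\mathcal LH=\frac{\|\nabla u\|_2^2}{2I(u)}-\frac{w}{2\sqrt s}
\ \le\ \frac{w}{2\sqrt s\,I(u)}\Big(\sqrt s\,w-I(u)\Big).
$$

Wherever $H>0$, we have $I(u)>\sqrt s\,w$, and hence $\mathcal LH\le0$. Lemma 4.1 now yields $H(0,1)\le0$, which is (4.1).

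For general $g$, apply this case to $g_n(x)=g(x)(1-\|x\|_2/n)_+$. Since $\|\nabla g_n\|_2\le\|\nabla g\|_2+1/n$ almost everywhere,

$$
I(\mathbb E_\gamma g_n)\le\mathbb E_\gamma I(g_n)+\mathbb E_\gamma\|\nabla g\|_2+1/n .
$$

As $g_n\to g$ pointwise and $I$ is continuous, bounded convergence completes the proof. $\square$

## S3. Proofs for Section 5

**Proof of Theorem 5.1.** Let $\rho(z)=\operatorname{dist}(T(z),A)$, so that $|\rho(z)-\rho(z')|\le\|T(z)-T(z')\|_2$. Fix $n\ge1$ and set $\delta=\Delta/n$. For $k=1,\dots,n$, define

$$
g_k(z)=\frac1\delta\int_{(k-1)\delta}^{k\delta}\mathbf 1\{\rho(z)\le t\}\,dt
=\min\big\{1,(k-\rho(z)/\delta)_+\big\},
$$

and let $E_k=\{(k-1)\delta<\rho<k\delta\}$.

Each $g_k$ is locally Lipschitz with values in $[0,1]$, and $\delta\|\nabla g_k\|_2\le\|J_T\|_{\mathrm{op}}$ almost everywhere. Outside $E_k$, it takes one of the extreme values $0$ and $1$. There $I(g_k)=0$, and $\nabla g_k=0$ wherever the gradient exists.

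By Fubini's theorem, $\mathbb E_\gamma g_k$ is the average of $P(A^t)$ over $t\in[(k-1)\delta,k\delta]$. Jensen's inequality, Lemma 4.2 and the bound $I\le1$ therefore give

$$
\int_{(k-1)\delta}^{k\delta}I\big(P(A^t)\big)\,dt
\ \le\ \delta\,I(\mathbb E_\gamma g_k)
\ \le\ \delta\,\gamma(E_k)+\int_{E_k}\|J_T\|_{\mathrm{op}}\,d\gamma .
$$

The sets $E_k$ are disjoint subsets of $T^{-1}(U)$. Summing over $k$, we obtain

$$
\int_0^\Delta I\big(P(A^t)\big)\,dt\ \le\ \delta+\int_{T^{-1}(U)}\|J_T\|_{\mathrm{op}}\,d\gamma .
$$

Letting $n\to\infty$ proves the first inequality in (5.1).

For the second, note that $b\le P(A^t)\le1-b$ for $0\le t\le\Delta$. Since $I$ is concave and $I(b)=I(1-b)$, we have $I(P(A^t))\ge I(b)$. Integrating over $t$ finishes the proof. $\square$

## S4. Details for Remarks 4.3 and 4.4

**Proof of Remark 4.3.** Let $g$ be nonzero and compactly supported, with $u$ and $w$ as in Section S2. Fix $\eta>0$ and put

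$$
R_s=\big(\eta+I(g)^2+s\|\nabla g\|_2^2\big)^{1/2},\qquad W=Q_sR_s .
$$

For $0\le s\le1$, the function $R_s$ and each of its derivatives in $s$ are bounded. Also, $R_s$ converges uniformly to the continuous function $R_0$ as $s\downarrow0$. Hence $W$ is smooth for $s>0$ and continuous up to $s=0$, where $W\ge I(g)$. By the Cauchy–Schwarz inequality,

$$
\mathcal LW=\tfrac12\,Q_s\!\left(\frac{\|\nabla g\|_2^2}{R_s}\right)\ge\frac{w^2}{2W},
\qquad\text{so}\qquad
\mathcal L\big(I(u)-W\big)\le\frac{w^2}{2}\left(\frac1{I(u)}-\frac1W\right).
$$

The last expression is nonpositive wherever $I(u)>W$, and the condition at infinity holds as before. Lemma 4.1 gives $I(u)\le W$. Evaluate this at $(x,s)=(0,1)$ and let $\eta\downarrow0$.

For general $g$, use the cutoffs $g_n$ of Section S2. Replacing $g$ by $g_n$ increases the integrand on the right-hand side by at most $|I(g_n)-I(g)|+1/n$, whose expectation tends to zero. $\square$

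**Proof of Remark 4.4.** For $f\in C_c^\infty(\mathbb R^d)$, take

$$
H=Q_s(f^2)-(Q_sf)^2-s\,Q_s\big(\|\nabla f\|_2^2\big).
$$

The first assumption of Lemma 4.1 holds by (Q1) and (Q2). By (Q3) and Cauchy–Schwarz,

$$
\mathcal LH=\|\nabla Q_sf\|_2^2-Q_s\big(\|\nabla f\|_2^2\big)\le0 .
$$

Hence $H(0,1)\le0$, that is, $\operatorname{Var}_\gamma f\le\mathbb E_\gamma\|\nabla f\|_2^2$. Cutoff and mollification extend this to $W^{1,2}(\gamma)$, the space of functions that lie in $L^2(\gamma)$ together with their weak gradients.

If $T$ has components in $W^{1,2}(\gamma)$, taking $f=a^\top T$ for all $a\in\mathbb R^m$ gives $\operatorname{Cov}(T(Z))\preceq\mathbb E_\gamma[J_TJ_T^\top]$. The remaining parts of [1, Theorem 4.2] follow by taking diagonal entries, taking the trace, and applying Cauchy–Schwarz to each covariance. $\square$
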